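# An exponential statistical-to-computational gap in deep attention networks: Chaos across layers and weak recovery thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of learning an attention network grows with its depth $L$, in the Bayes-optimal setting of Troiani et al. (2025). At depth two, their numerics indicate that approximate message passing is statistically optimal. We prove that at large depth it can be suboptimal by an exponential factor. Consider rank-one layers with standard Gaussian weights, any skip strength in $(0,1/3]$, a sufficiently large fixed sequence length, and arbitrarily small fixed label noise. Then $O(L^3)$ samples per dimension suffice for accurate prediction, whereas message passing needs $e^{\Omega(L)}$. The weak recovery threshold of layer $l$ is at least exponential in $\min(l,L-l)$. An exponential barrier also holds for low-degree tests, and for a second family of networks with only two tokens. The cause is chaos: the last layers act as a hash function on the output of the middle ones.

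## 1 Introduction

Troiani et al. (2025) showed that deep attention networks with low-rank weights are sequence multi-index models. This brought them within reach of the sharp theory of high-dimensional inference. In their model, an input $\mathbf x\in\mathbb R^{D\times M}$ is a sequence of $M$ tokens, and layer $l$ has tied weights $\mathbf w_l\in\mathbb R^{P_l\times D}$. The output depends only on the indices $Z_l=\mathbf w_l\mathbf x/\sqrt D$, through

$$
B_0=I,\qquad A_l=\sigma\big(B_{l-1}^\top Z_l^\top Z_lB_{l-1}\big),\qquad B_l=B_{l-1}(cI+A_l),\qquad g(Z)=A_L. \tag{1}
$$

Here $\sigma$ is the row-wise softmax and $c\in\mathbb R$ is the skip strength. We also consider the *transposed convention* $B_l=B_{l-1}(cI+A_l^\top)$, which is the usual one in practice (see also Boncoraglio et al., 2025).

With $N=\alpha D$ samples, the reference algorithm for this model is generalized approximate message passing (GAMP), whose optimality among first-order methods goes back to Celentano et al. (2020). For $L=2$, Troiani et al. find that GAMP learns both layers at $\alpha<1$, with no sign of a gap to the Bayes-optimal error. We ask how much of this picture can survive as the depth grows.

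**Main contributions –** We exhibit two families of networks (1), with $\Theta(LD)$ parameters, for which the gap is exponential in $L$.

- At sample complexity $\alpha$, GAMP has zero overlap with every layer except possibly the first and last $O(\log\alpha)$. Its prediction error stays above a constant until $\alpha=e^{\Omega(L)}$, although the Bayes-optimal error vanishes for $\alpha\gg L^3$.
- Polynomial tests of degree $\Omega(D/L^4)$ meet the same barrier. This bound is non-asymptotic, and it is superpolynomial in $D$ when $L\gg\log D$ and $L$ is polylogarithmic.
- Both results come from a proof that the recursion (1) is chaotic, in the strong sense that two trajectories driven by the same layers decorrelate exponentially fast.

### Further related works

**Gaps in multi-index models –** Hard phases were identified in committee machines by Aubin et al. (2018), and weak recovery by GAMP was characterized by Troiani et al. (2024). Defilippis et al. (2026a) obtain gaps polynomial in the number of indices for separable targets. Larger gaps are known for suitably chosen links, such as those of high generative exponent (Damian et al., 2024) or high frequency (Song et al., 2021). Here the link is imposed by the architecture.

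**Hardness of deep random networks –** Das et al. (2019) and Agarwal et al. (2021) prove statistical query bounds exponential in depth for random fully connected networks. The principle that depth produces hardness through decorrelation comes from these works. Their arguments use wide nonlinear layers, which (1) lacks. For attention, Chen and Li (2024) give worst-case lower bounds in the number of heads. We know of no earlier exponential-in-depth gap for attention with random weights.

**Chaos in transformers –** Cowsik et al. (2024) and Scardala et al. (2026) compute Lyapunov exponents of random transformers with fully connected blocks. Mireles James (2026) reports chaotic attractors in few-token attention systems. Our mixing proof follows the two-point method for random flows (Baxendale and Stroock, 1988; Dolgopyat et al., 2004; Blumenthal et al., 2023), adapted to non-invertible maps on a non-compact space.

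## 2 Limits of learning at large depth

### 2.1 Bayes-optimal setting

Inputs and weights have i.i.d. standard Gaussian entries. Labels are $Y=g(Z)+\sqrt\Delta\,\xi$, with $\xi$ standard Gaussian and $0<\Delta\le1$. The error of a predictor $\hat y$ is $\mathbb E\|\hat y(\mathbf x)-g(Z)\|^2$, in Frobenius norm. The learner knows the architecture, which belongs to one of two families.

**Family I (identical rank-one layers) –** The model is (1), with $P_l=1$ for all $l$, any $c\in(0,1/3]$, and any $M\ge M_0(c)$.

**Family II (two tokens) –** The model is (1) in either convention, with $M=2$ and $c=-1-\varepsilon$. The ranks are drawn once, independently, with $\mathbb P(P_l=2k)\propto1/k$ for $1\le k\le R$. We allow any $0<\varepsilon\le\varepsilon_0$ and $R\ge R_0(\varepsilon)$.

Unless stated otherwise, constants $C,\kappa,e_0>0$ and $\theta<1$ depend only on $(c,M,R)$. The values of $C,\kappa,\theta$ may change from line to line.

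### 2.2 Statistical limits: polynomially many samples suffice

**Theorem 2.1.** *Let $\mathbf W$ stack the weights, and let $P=\sum_lP_l$. For every $D$ and $\alpha\ge1$, there is an estimator whose error is at most*
$$
\frac{C\,L\,(L^2+\log\alpha)}{\alpha}
$$
*for every teacher with $\|\mathbf W\|_F\le2\sqrt{PD}$. In particular, this bounds the Bayes-optimal error as $D\to\infty$.*

This is a standard covering argument, and it serves as our benchmark.

### 2.3 Computational limits: exponential thresholds

We use the state evolution of Troiani et al. (2025), with side information of strength $\lambda$. The link is invariant under an orthogonal transformation of the rows of any one $Z_l$. The overlap therefore stays block diagonal, with blocks $q_l^tI_{P_l}$. Write $Z_l=\omega^t_l+\sqrt{1-q_l^t}\,Z_l'$, where $Z'$ is standard Gaussian and $\omega_l^t$ is an independent Gaussian with entries of variance $q^t_l$. Starting from $q^0=0$, the recursion reads

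$$
q_l^{t+1}=\frac{\lambda+(1-\lambda)\hat q_l^t}{1+(1-\lambda)\hat q_l^t},\qquad
\hat q_l^t=\frac{\alpha}{P_l}\,\mathbb E\big\|\nabla_{\omega_l}\log p(Y\mid\omega^t)\big\|^2. \tag{2}
$$

The weak recovery threshold of layer $l$ and the error of GAMP are

$$
\alpha_l=\inf\Big\{\alpha:\limsup_{\lambda\to0}\sup_tq_l^t>0\Big\},\qquad
\mathcal E_{\rm GAMP}=\liminf_{\lambda\to0}\inf_t\mathbb E\big\|g(Z)-\mathbb E[g(Z)\mid\omega^t]\big\|^2 .
$$

**Theorem 2.2.** *Let $L\ge C$ and $0<\Delta\le1$. The following holds in Family I, and with probability at least $0.99$ over the ranks in Family II. For every layer $l$,*
$$
\alpha_l\ge C^{-1}\Delta^{M^2}e^{\kappa\min(l,\,L-l)} .
$$
*Moreover, $\mathcal E_{\rm GAMP}\ge e_0$ whenever $\alpha\le C^{-1}\Delta^{M^2}e^{\kappa L}$.*

The middle layers thus account for a constant share of the variance of the output, yet GAMP cannot find them.

The next result concerns the low-degree model (Hopkins, 2018; Kunisky et al., 2019). For this result, $\mathbf W/\sqrt D$ is uniformly distributed among matrices with orthonormal rows. Given a set $\mathcal I$ of layers, reveal all weights outside $\mathcal I$. Let $\mathbb P$ be the law of the data and the revealed weights. Let $\mathbb Q$ be their law when, in each sample, the indices $(Z_l)_{l\in\mathcal I}$ are replaced by fresh Gaussians independent of the input.

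**Theorem 2.3.** *Under the conditions of Theorem 2.2, there is an interval $\mathcal I$ such that the following holds for $D\ge CL^4$. Every predictor has error at least $e_0$ under $\mathbb Q$. If $N\le C^{-1}\Delta^{M^2}e^{\kappa L}D$, then*
$$
|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|\le\sqrt{\operatorname{Var}_{\mathbb Q}T}
$$
*for every $T\in L^2(\mathbb Q)$ that is a polynomial of degree at most $D/(CL^4)$ in the inputs. The dependence of $T$ on the labels and revealed weights is arbitrary.*

A learner with error below $e_0/2$ would distinguish $\mathbb P$ from $\mathbb Q$ on held-out samples. For example, take $L=(\log D)^2$ and fixed $\Delta$. Then $D(\log D)^7$ samples suffice statistically, while low-degree tests fail with $D^{\Omega(\log D)}$ samples. The three theorems are proved in Appendix D.

## 3 Chaos across layers

### 3.1 Reduction to a scalar map

In Family I, one column of $B_l$, the *sink*, absorbs nearly all the mass. The other columns merge, and we call their average $\bar b_l$. In Family II, the half-difference $b_{-,l}$ of the two columns dominates their half-sum. In both cases the state reduces to a unit vector $d_l$, which freezes, and a scalar $u_l$, which keeps moving. With $s(y)=(M-1)/(M-1+e^y)$, define:

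| | Family I | Family II |
|---|---|---|
| $u_l$ | $\log(\sqrt M(1+c)^l\Vert\bar b_l\Vert)$ | $\log(2\Vert b_{-,l}\Vert^2)$ |
| $d_l$ | $\bar b_l/\Vert\bar b_l\Vert$ | $(-1)^lb_{-,l}/\Vert b_{-,l}\Vert$ |
| $\chi_l(d)$ | $(Z_l\mathbf 1)(Z_ld)/\sqrt M$ | $\Vert Z_ld\Vert^2/2$ |
| $\varphi(y)$ | $\log(1+c)+\log(c+s(y))$ | $2\log(1+\varepsilon-\tanh y)$ |

In Family I, $d$ always has nonnegative entries. The effective layer is the random map
$$
f_\chi(u)=u+\varphi(e^u\chi). \tag{3}
$$

Let $\mathcal F_l$ be generated by the first $l$ indices, taken standard Gaussian, and the first $l$ ranks. Events indexed by $l$ are *overwhelming* if they fail with probability at most $Ce^{-\kappa l}$. A sequence $X_l$ is *negligible* if $|X_l|\le Ce^{-\kappa l}$ is overwhelming.

**Lemma 3.1 (Reduction).** *We have $|u_l|\le C(l+1)$. There are $\mathcal F_l$-measurable curves $G_l$, taken from a finite set of injective Lipschitz maps $\mathbb R\to[0,1]^{M\times M}$, such that $G_l=G_{l-1}$ is overwhelming. With $\chi=\chi_l(d_{l-1})$, the following are negligible:*
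$$
\|d_l-d_{l-1}\|,\qquad u_l-f_\chi(u_{l-1}),\qquad\|A_l-G_{l-1}(e^{u_{l-1}}\chi)\| .
$$

### 3.2 The last layers hash the middle ones

The map (3) is close to a translation, except where the softmax switches between its two regimes. There it folds the line with a large negative slope. For our parameters this stretching outweighs the contraction near the critical points, so nearby trajectories separate.

Let $\mathcal P$ be the Markov kernel of $(u,u')\mapsto(f_\chi(u),f_\chi(u'))$ on $\{u\ne u'\}$, where $\chi$ has the law of $\chi_l(d)$.

**Lemma 3.2 (Two-point mixing).** *There are $\vartheta,\eta>0$, a function $V(u)=e^{\vartheta|u-u_0|}$, and a function $\mathcal W$ with*
$$
|u-u'|^{-\eta}+V(u)+V(u')\le\mathcal W(u,u')\le C\big(1+|u-u'|^{-\eta}\big)\big(V(u)+V(u')\big),
$$
*such that, uniformly in $d$,*
$$
\mathbb EV(f_\chi(u))\le\theta V(u)+C,\qquad\mathcal P\mathcal W\le\theta\mathcal W+C .
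$$
*Moreover, there is a law $\pi_d$ with $\pi_d(\mathcal W)\le C$ and $|\mathcal P^n\Phi-\pi_d(\Phi)|\le C\theta^n\mathcal W$ for all $|\Phi|\le1$.*

For an integer $a$, define the block $\mathcal I_n=\{an+1,\dots,L-n\}$. Let $z$ collect its indices, and let $S$ collect the other indices and all ranks. In Family II we pad each $Z_l$ with unused Gaussian rows up to $2R$ rows, so that $z$ is independent of $S$.

**Lemma 3.3 (Scrambling).** *There is a constant $a$ such that, for $0\le n\le L/(a+2)$:*

*(i) Every centered function $h$ of $z$ satisfies*
$$
\mathbb E\big[\mathbb E[h(z)\mid Y,S]^2\big]\le C\Delta^{-M^2}e^{-\kappa n}\|h\|_{L^4}^2 .
$$

*(ii) Let $g'$ be the output after resampling $z$. For every $\delta>0$ there are $\tau>0$ and $n_0$, independent of $L$, such that $\mathbb P(\|g-g'\|\le\tau)\le\delta$ for $n\ge n_0$.*

By (ii), the label depends strongly on $z$. By (i), it reveals almost nothing about any function of $z$ fixed in advance. This is the mechanism of the leftover hash lemma (Impagliazzo et al., 1989), with the last $n$ indices as a public seed that is redrawn for each sample. The three lemmas are proved in Appendices A to C.

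## 4 Discussion and conclusions

The absence of a gap observed at depth two cannot be extended to general depth, even with a polynomial loss in $L$. Troiani et al. (2025) also conjecture that all layers but the last share one weak recovery threshold. In our families, any such common threshold would have to be exponential in $L$.

Our results have several limitations. The constants $M_0$, $1/\varepsilon_0$ and $R_0$ produced by the proof are very large, and the case $c=1$, $M=2$ is not covered. Family I uses the convention (1), and only Family II covers both conventions. Label noise is required, although it may be exponentially small in $L$. The lower bounds concern state evolution and low-degree tests, and we do not prove a matching exponential upper bound. Locating the onset of chaos in the $(c,M)$ plane is a natural next step.

## Appendix A. Proof of Lemma 3.1

We consider one step from $l$ to $l+1$. We write $Z=Z_{l+1}$ and $A=A_{l+1}$, and mark updated quantities by a superscript $+$. We may assume that $l$ is large.

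### A.1 Family I

Let $\Lambda=\Lambda_l=(1+c)^l$, let $b_i$ be the columns of $B_l$, and put $v_i=Zb_i$. Then
$$
b_i^+=cb_i+\sum_kA_{ki}b_k,\qquad A_{ki}\propto e^{v_kv_i},\qquad\sum_ib_i=\Lambda\mathbf 1 .
$$
The columns are nonnegative and $c^l\le\|b_i\|_1\le M\Lambda$, which gives $|u_l|\le C(l+1)$. The sink is the column of largest $\ell^1$ norm. Let $\nu$ be the total $\ell^1$ norm of the others, and put $\mu=\nu/(M\Lambda)$.

**Step 1: a sink forms with positive probability –** We claim that for each $\mu_0>0$ there are $k_0,p>0$ with $\mathbb P(\mu_{l+k_0}\le\mu_0\mid\mathcal F_l)\ge p$ for all large $l$.

Let $\mathcal Q=[1,1+1/(4M^2)]^M$. Call a step *favourable* if $Z\in\mathcal Q$ and $|Z(b_i-b_k)|\ge\delta\|b_i-b_k\|_1$ for all $i,k$. Each excluded slab has Gaussian measure at most $\delta\sqrt M$. For small $\delta=\delta(M)$, the conditional probability of a favourable step is therefore bounded below.

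In a favourable step, $v_k\ge\|b_k\|_1$ for all $k$. Relabel so that $v_1$ is largest, and put $r_i=\|b_1-b_i\|_1$ for $i\neq1$. Then
$$
b_1^+-b_i^+=c(b_1-b_i)+\sum_kA_{k1}\big(1-e^{-v_k(v_1-v_i)}\big)b_k .
$$
Every term of the sum is nonnegative. The heaviest column has $\|b_k\|_1\ge\Lambda$, and $A_{k1}\ge1/M$. So the sum has $\ell^1$ norm at least $2\beta_i$, where
$$
\beta_i=\frac{\Lambda}{4M}\min(1,\Lambda\delta r_i).
$$
For every $Z'\in\mathcal Q$ we have $Z'(b_1-b_i)\ge-r_i/(4M^2)\ge-\beta_i$, because $r_i\le M\Lambda$ and $\Lambda$ is large. Hence $Z'(b_1^+-b_i^+)\ge\beta_i$. Along a run of favourable steps, token 1 thus remains the maximizer, and $r_i^+\ge\beta_i/2\ge\min(1,\Lambda r_i)$.

The matrix $(e^{v_kv_i})$ is positive semidefinite, so $A$ has nonnegative real eigenvalues and $\det B_l\ge c^{Ml}$. Since $\|B_l\|\le M\Lambda$, the smallest singular value of $B_l$ is at least $e^{-Cl}$, and so is each $r_i$. After a bounded number of favourable steps, all $r_i\ge1$.

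From then on, $(1-A_{k1})\|b_k\|_1\le Mv_ke^{-\delta v_k}\le M/\delta$. Each further favourable step multiplies the mass outside token 1 by $c$ and adds at most $M^2/\delta$. The claim follows.

**Step 2: a sink attracts the remaining mass –** Label the sink 1. Put $\zeta=Z\mathbf 1$, $\varsigma=\operatorname{sign}\zeta$, and
$$
E_l=\{|\zeta|\ge4M\mu\|Z\|_\infty+4\Lambda^{-1/2}\}.
$$
Since $Z/\|Z\|$ is uniform on the sphere, $\mathbb P(E_l^c\mid\mathcal F_l)\le C(\mu+\Lambda^{-1/2})$.

On $E_l$ we have $\sum_{k\ne1}|v_k|\le\Lambda|\zeta|/4$. Hence $\varsigma v_1\ge3\sqrt\Lambda$ and $\varsigma(v_1-v_i)\ge2\sqrt\Lambda$ for $i\ne1$. It follows that $A_{1i}\le e^{-\Lambda}$, and that $A_{ki}\le e^{-\Lambda^{1/4}}$ whenever $\varsigma v_k\ge\Lambda^{-1/4}$. The Gaussians $\zeta$ and $v_k$ are nonnegatively correlated, so
$$
\mathbb P(\varsigma v_k<\Lambda^{-1/4}\mid\mathcal F_l)\le\tfrac12+\sqrt M\,\Lambda^{-1/4}/\|b_k\|_1 .
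$$
Using $\nu^+\le c\nu+\sum_k(1-A_{k1})\|b_k\|_1$ and $c\le1/3$, we get
$$
\mathbb E[\nu^+1_{E_l}\mid\mathcal F_l]\le\tfrac56\nu+C\Lambda^{-1/4}. \tag{4}
$$

**Step 3: $\nu_l$ is negligible –** By (4) and Jensen's inequality,
$$
\mathbb E[\sqrt{\mu^+}\mid\mathcal F_l]\le\sqrt{5\mu/6}+C\mu+C\Lambda^{-1/2}.
$$
For $\mu$ below a small constant $\mu_*$, this is at most $0.95\sqrt\mu+C\Lambda^{-1/2}$.

Let $X_l=\sqrt{\min(\mu_l,\mu_*)}$. Its conditional mean never grows by more than $C\Lambda^{-1/2}$ in one step. Use the preceding bound when $\mu_l\le\mu_*$, and Step 1 with $\mu_0=\mu_*/4$ otherwise. This gives $\mathbb E[X_{l+k_0}\mid\mathcal F_l]\le\theta X_l+C\Lambda^{-1/2}$. So $\mathbb E\mu_l\le Ce^{-\kappa l}$, and $E_l$ is overwhelming.

Iterating (4) from $j=\lceil l/4\rceil$ now yields
$$
\mathbb E[\nu_l1_{E_j\cap\dots\cap E_{l-1}}]\le(5/6)^{l-j}M(4/3)^j+C\Lambda_j^{-1/4}\le Ce^{-\kappa l}.
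$$

**Step 4: the other columns merge –** Work on the overwhelming event that, for all $i\in[l/4,l+1]$, the event $E_i$ holds, $\nu_i\le Ce^{-\kappa i}$, and $\|Z_{i+1}\|_\infty\le l$. The sink does not change during these steps, since $\|b_1^+\|_1\ge c\Lambda>\nu^+$.

Let $\rho=\max_{i,i'\ne1}\|b_i-b_{i'}\|_1\le\nu$. For $k,i,i'\ne1$,
$$
|A_{ki}-A_{ki'}|\le|v_k|\,|v_i-v_{i'}|\le l^2\nu\rho .
$$
Therefore $\rho^+\le(c+l^2\nu^2)\rho+M\Lambda e^{-\Lambda}$, and
$$
\Lambda^+\rho^+\le\tfrac23\Lambda\rho+2M\Lambda^2e^{-\Lambda}.
$$
Iterating from $l/4$ shows that $\Lambda_l\rho_l$ is negligible.

Put $y=\Lambda\zeta\,Z\bar b=e^{u_l}\chi_{l+1}(d_l)$. For $k,i\ne1$, both $v_kv_i$ and $v_kv_1-y$ are $O(l^2\nu^2+l^2\Lambda\rho)$, hence negligible. Up to a negligible error, the first row of $A$ is thus $(1,0,\dots,0)$, and every other row is
$$
\Big(1-s(y),\ \frac{s(y)}{M-1},\ \dots,\ \frac{s(y)}{M-1}\Big).
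$$
This defines $G_l(y)$, which depends on $l$ only through the label of the sink. Averaging the updates of the other columns, and using $\|\bar b\|_1\ge c^l$, gives $\bar b^+=(c+s(y))\bar b$ up to a negligible relative error. The claims on $u_l$ and $d_l$ follow. ∎

### A.2 Family II

Write the columns of $B_l$ as $b_+\pm b_-$, and put
$$
y=\|Zb_-\|^2,\qquad y'=\langle Zb_+,Zb_-\rangle,\qquad T_\pm=\tfrac12\big(\tanh(y+y')\pm\tanh(y-y')\big).
$$
The diagonal entries of $A$ are $\frac12(1+\tanh(y\pm y'))$. We have $T_+\ge0$ and $T_++|T_-|\le1$. Both $|T_-|$ and $|T_+-\tanh y|$ are at most $|y'|$. We first show that $\|b_+\|\le\|b_-\|$ and that $\|b_+\|\|b_-\|$ is negligible.

**Convention (1) –** The update is
$$
b_+^+=-\varepsilon b_+,\qquad b_-^+=-(1+\varepsilon-T_+)b_-+T_-b_+ .
$$
The component of $b_-$ along $(1,-1)$ is multiplied by a factor of modulus at least $\varepsilon$. Hence $\|b_+\|=\varepsilon^l/\sqrt2\le\|b_-\|\le3^l$, which suffices for $\varepsilon<1/3$.

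**Transposed convention –** The update is
$$
b_+^+=-\varepsilon b_++T_-b_-,\qquad b_-^+=-(1+\varepsilon-T_+)b_- .
$$
Neither vector vanishes, and $|T_-|\le1-T_+$ shows that $\|b_+\|\le\|b_-\|$ is preserved. Let
$$
\varrho=\frac{\|Zb_+\|/\|b_+\|}{\|Zb_-\|/\|b_-\|}.
$$
Given $\mathcal F_l$, exchangeability gives $\mathbb P(\varrho>1)\le1/2$. Since the rank is at least two, Cauchy–Schwarz bounds $\mathbb E\sqrt\varrho$ by an absolute constant.

We also have $|T_-|\le2|y'|/y$. This is trivial if $|y'|\ge y/2$, and otherwise follows from $|T_-|\le|y'|\operatorname{sech}^2(y/2)$. For $X=\|b_+\|\|b_-\|^k$ we obtain
$$
X^+/X\le\big(\varepsilon+\varrho\min(y,2)\big)(1+\varepsilon-T_+)^k .
$$
Given $y_0\in(0,1)$, choose $k$ with $(1-\frac14\tanh y_0)^k\le y_0$, and take $\varepsilon\le\min(y_0,1/k)$. Then $X^+/X\le6(1+\varrho)$ always. If $\varrho\le1$, then $|y'|\le y$ and $T_+\ge\frac12\tanh y$. Treating $y\le y_0$ and $y>y_0$ separately gives $X^+/X\le9y_0$ in that case.

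By Hölder's inequality, some absolute $\eta_0>0$ satisfies $\mathbb E[(6+6\varrho)^{\eta_0}1_{\varrho>1}\mid\mathcal F_l]\le2/3$. Choose $y_0$ with $(9y_0)^{\eta_0}\le1/6$. Then $\mathbb EX_l^{\eta_0}\le(5/6)^l$, so $\|b_+\|\|b_-\|\le X^{2/(k+1)}$ is negligible.

In both conventions $y'$ is therefore negligible, and $b_-^+=-(1+\varepsilon-\tanh y)b_-$ up to a negligible relative error. Also $y=e^{u_l}\chi_{l+1}(d_l)$ and $\varepsilon^l/\sqrt2\le\|b_-\|\le3^l$. The lemma follows, with $G_l(y)$ the symmetric stochastic matrix of diagonal $\frac12(1+\tanh y)$. ∎

## Appendix B. Proof of Lemma 3.2

### B.1 Stretching dominates contraction

Write $y=e^u\chi$ and $H(y)=-y\varphi'(y)$, so that $f_\chi'(u)=1-H(y)$. We verify three properties, uniformly in $d$.

**(E1)** The function $\varphi$ is real analytic, with $\varphi(0)>0>\varphi(+\infty)$ and $\sup H>4$. For some $k>0$, we have $-\varphi'(y)\asymp e^{-k|y|}$ and $|\varphi''(y)|\le Ce^{-k|y|}$.

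**(E2)** On $\{\chi>0\}$, the density of $\log\chi$ lies between a fixed positive continuous function and a constant.

**(E3)** There are $u_0$, numbers $0<\beta\le J\le K_1\le K_2$, and $p_\pm>0$ such that $|\varphi|\le J$ and
$$
\begin{aligned}
\operatorname{sign}(u-u_0)\,\mathbb E\varphi(e^u\chi)&\le-\beta&&\text{if }|u-u_0|\ge K_1,\\
\mathbb E\big(|f_\chi'(u)|^{-1/2}-1\big)_+&\le p_-&&\text{for all }u,\\
\mathbb E\big(1-|f_\chi'(u)|^{-1/2}\big)_+&\ge p_+&&\text{if }|u-u_0|\le K_2 .
\end{aligned}
$$
Moreover, with $\vartheta=\beta/(2J^2)$ and $\gamma=\beta^2/(8J^2)$,
$$
p_-\le\gamma/2,\qquad p_+\ge p_-\big(1+6e^{-\vartheta(K_2-K_1)}/\gamma\big). \tag{5}
$$

Property (E1) follows from the formulas for $\varphi$ and the lower bounds on $H$ below. For $\chi<0$ we have $f'_\chi\ge1$, so only positive $\chi$ contribute to $p_-$. For those, put $t=\log y$ and $C_0=\int_0^2(|1-h|^{-1/2}-1)\,dh/h<\infty$. On an interval where $|d\log H/dt|\ge r$, a change of variables gives
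$$
\int\big(|1-H|^{-1/2}-1\big)_+\,dt\le C_0/r. \tag{6}
$$

**Family I –** Here constants depend on $c$ only. In polar coordinates, $\chi$ is a $\chi^2_2$ variable times an independent factor $\frac12(\cos\phi_0+\cos\phi)$. The angle $\phi$ is uniform, and $\cos\phi_0=\langle d,\mathbf 1\rangle/\sqrt M\ge0$. The factor lies in $[1/4,1]$ with probability at least $1/3$. This gives (E2) with absolute bounds, and $\mathbb P(\chi>0)\ge1/2$. Also, $\log|\chi|$ is tight uniformly in $\phi_0$.

Let $m=\log(M-1)$, $u_0=\log m$ and $J=\log(1/c)$. As $K,M\to\infty$,
$$
\begin{aligned}
\mathbb E\varphi&\le\tfrac12\log\big(c(1+c)^3\big)+o(1)&&\text{for }u\ge u_0+K,\\
\mathbb E\varphi&\ge2\log(1+c)-o(1)&&\text{for }u\le u_0-K .
\end{aligned}
$$
Since $c(1+c)^3\le64/81$, we can fix $\beta$ and $K_1=K_2=K$ independently of $M$.

With $E=e^{y-m}$,
$$
H=\frac{yE}{(1+E)(1+c+cE)},\qquad\frac{d\log H}{dt}=1+y\Big(1-\frac E{1+E}-\frac{cE}{1+c+cE}\Big).
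$$
On the window $|y-m|\le\frac12\log m$, we have $H\ge\sqrt m/8\ge5$ for large $m$. This window has $t$-length at least $(\log m)/m$, so we may take $p_+=(\log m)/(Cm)$.

On the two remaining intervals of $\{y\ge m/2\}$, we have $|d\log H/dt|\ge m/4$. On $0<y\le m/2$, we have $H\le ye^{-m/2}$. By (6), we may take $p_-=C/m$. Thus (5) holds for $M\ge M_0(c)$.

**Family II –** Let $h_R=\sum_{k\le R}1/k$. Given rank $2k$, the variable $\chi$ is Gamma distributed with shape $k$. Summing over $k$, the density of $\log\chi$ at $r$ is
$$
h_R^{-1}\,\mathbb P\big(1\le\operatorname{Poisson}(e^r)\le R\big).
$$
This gives (E2). The density is at most $1/h_R$. As $R\to\infty$, it equals $(1-o(1))/h_R$ uniformly for $r/h_R$ in compact subsets of $(0,1)$.

Put $J=2\log(1/\varepsilon)$, $w=\varphi(0)/(4\varphi(0)+4J)$, and
$$
u_0=-(1-4w)h_R,\qquad K_1=wh_R,\qquad K_2=2wh_R .
$$
The mean $\mathbb E\varphi(e^u\chi)$ decreases in $u$. Since $\log\chi/h_R$ becomes uniform on $[0,1]$, this mean tends to $\mp\varphi(0)/4$ at $u=u_0\pm K_1$. So $\beta=\varphi(0)/8$ works for large $R$.

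With $E=e^{2y}$,
$$
H=\frac{4yE}{(1+E)\big(1+\frac\varepsilon2(1+E)\big)},\qquad\frac{d\log H}{dt}=1+\frac{2y}{1+E}-\frac{\varepsilon yE}{1+\frac\varepsilon2(1+E)} .
$$
Let $y_\varepsilon=\frac12\log(1/\varepsilon)$. For small $\varepsilon$, we have $H\ge1+y$ on $[2,y_\varepsilon]$, and $|d\log H/dt|\ge1/2$ outside this interval. Using (6), and the gain on $[4,y_\varepsilon]$, we may take
$$
p_-=\frac{4C_0}{h_R},\qquad p_+=\frac{\log(y_\varepsilon/4)}{4h_R}
$$
for large $R$. Choose $\varepsilon_0$ so that $p_+\ge2p_-$. Then (5) holds for $R\ge R_0(\varepsilon)$.

### B.2 Drift inequalities

Write $f=f_\chi$. Always $V(f(u))\le2V(u)$. For $|u-u_0|\ge K_1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb EV(f(u))\le(1-2\gamma)V(u)$. This proves the drift inequality for $V$.

Let $U_0=1+\delta_0V$, with $\delta_0=2p_-e^{-\vartheta K_2}/\gamma$. By (E3),
$$
\begin{aligned}
\mathbb E\big[|f'(u)|^{-1/2}U_0(f(u))\big]-U_0(u)\le{}&p_--p_+1_{|u-u_0|\le K_2}\\
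&-\delta_0\gamma V(u)+3\delta_0e^{\vartheta K_1}1_{|u-u_0|<K_1}.
\end{aligned}
$$
The right side is at most $-\delta_0\gamma V(u)/2$. This follows from (5) when $|u-u_0|\le K_2$, and from the choice of $\delta_0$ otherwise. By Jensen's inequality, for every $\eta\in(0,1/2]$ the function $U=U_0^{2\eta}$ satisfies
$$
\mathbb E\big[|f'(u)|^{-\eta}U(f(u))\big]\le\theta U(u),\qquad1\le U\le CV. \tag{7}
$$

Next we control the difference quotient $\mathsf q=(f(u+x)-f(u))/x$, with $\mathsf q=f'(u)$ at $x=0$. If $\chi<0$ or $|x|\ge4J$, then $\mathsf q\ge1/2$. Otherwise, put $\psi(t)=\varphi(e^t)$, so that
$$
\mathsf q=1+\int_0^1\psi'(t+rx)\,dr,\qquad t=u+\log\chi .
$$
This function is analytic, and tends to 1 as $|t|\to\infty$, uniformly in $|x|\le4J$. Near each $(t,x)$, some $t$-derivative of order $k\ge0$ is therefore bounded away from zero.

The sublevel estimate (Carbery et al., 1999) states that $|F^{(k)}|\ge1$ on an interval, with $k\ge1$, implies $\operatorname{Leb}\{|F|\le\tau\}\le C_k\tau^{1/k}$ on that interval. By compactness and (E2), $\mathbb P(|\mathsf q|\le\tau)\le C\tau^\kappa$ uniformly in $u$ and $x$. Fix $\eta$ so that $\mathbb E|\mathsf q|^{-2\eta}\le C$.

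Since $f''$ is bounded, $|\mathsf q-f'(u)|\le C\delta$ for $|x|\le\delta$. On $\{|f'(u)|\ge\sqrt\delta\}$ this gives $|\mathsf q|^{-\eta}\le(1+C\sqrt\delta)|f'(u)|^{-\eta}$. The complement has probability at most $C\delta^\eta$. By Cauchy–Schwarz, it contributes at most $C\delta^{\eta/2}U(u)$ to $\mathbb E[|\mathsf q|^{-\eta}U(f(u))]$.

For small $\delta$ and $|x|\le\delta$, (7) thus holds with $\mathsf q$ in place of $f'(u)$ and a larger $\theta<1$. For $|x|>\delta$,
$$
\mathbb E\big[|f(u+x)-f(u)|^{-\eta}U(f(u))\big]\le C\delta^{-\eta}V(u).
$$
Hence, for a large constant $C_1$, the function
$$
\mathcal W(u,u')=|u-u'|^{-\eta}U(u)+C_1\big(V(u)+V(u')\big)
$$
satisfies $\mathcal P\mathcal W\le\theta\mathcal W+C$.

### B.3 Minorization

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that $\mathcal P\mathcal W\le\theta\mathcal W+C$. Suppose also that some power of $\mathcal P$ dominates a fixed nonzero measure on $\{\mathcal W\le r\}$, for some $r>2C/(1-\theta)$. Then the last assertion of Lemma 3.2 holds, with constants depending only on these data.

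Sublevel sets of $\mathcal W$ are compact in $\{u\ne u'\}$. It therefore suffices to prove a minorization on every compact set. We do so for the kernel $\mathcal P_0\le\mathcal P$ given by the lower density in (E2), which does not depend on $d$.

Call a pair $p'$ *reachable* from a pair $p$ in $k$ steps if it lies in the closure of $\{f_{\chi_k}\circ\dots\circ f_{\chi_1}(p):\chi_i>0\}$. In that case $\mathcal P_0^k(\cdot,O)$ is bounded below near $p$, for every open $O\ni p'$. Reachability composes, and it commutes with translating both coordinates.

**Steering the separation –** One step replaces a separation $x>0$ by $x-(\psi(t)-\psi(t+x))$, with $t$ free. The decrement takes every value in some interval $(0,j(x))$, where $j$ is positive and nondecreasing. As $\inf\psi'<-4$, we have $j(x)>3x$ for $x\le x_0$, for some $x_0>0$. Negative separations behave symmetrically.

We can thus multiply a separation of modulus at most $x_0$ by $-2$, reduce a larger one to $\pm x_0$, and turn $-x_0$ into $x_0$. So every pair can be steered to separation $x_0$. Put $p_*=(0,x_0)$.

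**Reaching an open set –** Consider two steps from $p_*$, with $\chi_1$ small enough that the points stay distinct. Let $t_i,t_i'$ be the arguments of $\psi$ at step $i$. The derivatives of the final pair in $\log\chi_2$ and $\log\chi_1$ are
$$
\big(\psi'(t_2),\,\psi'(t_2')\big)\quad\text{and}\quad\big((1+\psi'(t_2))\psi'(t_1),\ (1+\psi'(t_2'))\psi'(t_1')\big).
$$
As $\chi_2\to\infty$, the direction of the first tends to a coordinate axis, by (E1). The second tends to a vector with two nonzero entries. They are therefore independent for large $\chi_2$. By the inverse function theorem, there are open sets $O\ni p_*$ and $O'\ne\emptyset$ with $\mathcal P_0^2(p,\cdot)\ge\kappa\operatorname{Leb}|_{O'}$ for all $p\in O$.

**Steering the position –** Let $\mathcal A_k$ be the set of $u$ such that $(u,u+x_0)$ is reachable from $p_*$ in $k$ steps. Then $\mathcal A_k+\mathcal A_{k'}\subset\mathcal A_{k+k'}$. The set $\mathcal A_1$ contains both $\varphi(0)>0$ and $\varphi(+\infty)<0$.

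The set $O'$ contains a segment of constant separation. Steering that separation to $x_0$ shows that some $\mathcal A_k$ contains an interval. By addition, some $\mathcal A_k$ contains an interval longer than $2J$. Adding copies of $\varphi(0)$ and $\varphi(+\infty)$, we see that $\mathcal A_k$ contains any given compact set for all large $k$. So $p_*$ is reachable from any pair in $k$ steps, for all large $k$.

Finally, cover a given compact set by finitely many neighborhoods, from each of which $O$ is reached at a fixed time with probability bounded below. Also $\int_{O'}\mathcal P_0^k(p,O)\,dp>0$ for all large $k$. Passing through $O'$, we can therefore make these times equal. Two more steps give the minorization. ∎

## Appendix C. Proof of Lemma 3.3

The case $n=0$ of (i) is Jensen's inequality. For $n\ge1$, put $j=an$, $l_0=L-2n\ge j$ and $l_1=L-n$.

**Step 1: tightness –** Let $\Omega_l$ be the event that the errors $u_i-f_\chi(u_{i-1})$ of Lemma 3.1 have modulus at most $\delta$ for all $\delta l<i\le l$. It is overwhelming. Each such error multiplies $V$ by at most $e^{\vartheta\delta}$. For a small constant $\delta$, the drift inequality and $|u_i|\le C(i+1)$ give
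$$
\mathbb E[V(u_l)1_{\Omega_l}]\le C(e^{\vartheta\delta}\theta)^{(1-\delta)l}e^{C\delta l}+C\le C. \tag{8}
$$

**Step 2: an exact scalar chain –** Define
$$
\tilde u_{l_0}=u_{l_0},\qquad\tilde u_l=f_{\chi_l(d_j)}(\tilde u_{l-1}),\qquad\tilde g=G_j\big(e^{\tilde u_{L-1}}\chi_L(d_j)\big).
$$
With probability at least $1-Ce^{-\kappa n}$, the following hold for all $l_0\le l\le L$:

- $|u_l|\le Cn$ and $\|Z_l\|\le n$;
- $G_l=G_j$;
- $\|d_l-d_j\|$ and the errors of Lemma 3.1 are at most $Ce^{-\kappa an}$.

The maps $f_\chi$ are uniformly Lipschitz, and so are $\varphi$ and $G_j$. On this event,
$$
|u_l-\tilde u_l|\le C|u_{l-1}-\tilde u_{l-1}|+e^{Cn-\kappa an},
$$
and hence $\|g-\tilde g\|\le e^{Cn-\kappa an}$. These constants do not depend on $a$. We fix $a$ large enough that
$$
\mathbb E\|g-\tilde g\|^2\le Ce^{-\kappa n}. \tag{9}
$$

**Step 3: resampling separates the states –** Primes denote quantities computed with an independent copy $z'$ of $z$ and the same $S$. We claim that
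$$
\mathbb P\big(|\tilde u_{l_1}-\tilde u'_{l_1}|\le\tau\big)\le C\tau^\kappa+Ce^{-\kappa n}. \tag{10}
$$
Let $T$ be the first $l\in(l_0,l_1]$ with $V(\tilde u_{l-1})\le C_2$, for a large constant $C_2$. By (8) and the drift of $V$, such a time exists with probability at least $1-Ce^{-\kappa n}$. Let $\hat u$ be the chain obtained by resampling $Z_T$ alone, with $\hat u=\tilde u$ if $T$ does not exist.

The pair $(\tilde u_{l_1},\tilde u'_{l_1})$ is conditionally i.i.d. given $S$. The pair $(\tilde u_{l_1},\hat u_{l_1})$ is conditionally i.i.d. given a larger $\sigma$-field, generated by $T$ and all variables except $Z_T$. By Jensen's inequality, for every real $r$,
$$
\mathbb Ee^{\mathrm ir(\tilde u_{l_1}-\tilde u'_{l_1})}=\mathbb E\big|\mathbb E[e^{\mathrm ir\tilde u_{l_1}}\mid S]\big|^2\le\mathbb Ee^{\mathrm ir(\tilde u_{l_1}-\hat u_{l_1})}.
$$
The function $(1-|x|/2\tau)_+$ has a nonnegative Fourier transform. Integrating against that transform bounds the left side of (10) by $2\,\mathbb P(|\tilde u_{l_1}-\hat u_{l_1}|\le2\tau)$.

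Given the past and the rank, the two values $\chi,\hat\chi$ used at time $T$ are independent Gaussian quadratic forms. They have exponential tails, and their variance is bounded below. By Carbery and Wright (2001), a Gaussian quadratic polynomial of unit $L^2$ norm has modulus at most $x$ with probability at most $C\sqrt x$. By (E1),
$$
|\tilde u_T-\hat u_T|\ge|\chi-\hat\chi|\,e^{-C(1+|\chi|+|\hat\chi|)}.
$$
So this separation exceeds $\sqrt\tau$ except with probability $C\tau^\kappa$. When it does, $\mathcal W(\tilde u_T,\hat u_T)\le C\tau^{-\eta/2}$. Afterwards the pair evolves under $\mathcal P$, so the conditional mean of $\mathcal W$ stays below $C\tau^{-\eta/2}$. Markov's inequality and $\mathcal W\ge|u-u'|^{-\eta}$ give (10).

**Step 4: mixing –** Take $\theta$ from Lemma 3.2. By (8), (10) and the drift of $V$,
$$
\mathbb P\big(\mathcal W(\tilde u_{l_1},\tilde u'_{l_1})>\theta^{-n/2}\big)\le Ce^{-\kappa n}.
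$$
Let $\mathcal G$ be generated by $\mathcal F_{l_1}$ and $z'$. After time $l_1$ the two copies share their layers. For $|\Psi|\le1$, apply Lemma 3.2 to
$$
\Phi(u,u')=\mathbb E_\chi\Psi\big(G_j(e^u\chi),G_j(e^{u'}\chi)\big).
$$
This yields
$$
\big\|\mathbb E[\Psi(\tilde g,\tilde g')\mid\mathcal G]-\pi_{d_j}(\Phi)\big\|_{L^2}\le Ce^{-\kappa n}. \tag{11}
$$
The term $\pi_{d_j}(\Phi)$ is $\mathcal F_j$-measurable, and hence independent of $(z,z')$.

**Proof of (ii) –** Take $\Psi=1\{\|\tilde g-\tilde g'\|\le2\tau\}$. The laws $\pi_d$ are uniformly tight on $\{u\ne u'\}$, and the laws of $\chi$ are uniformly tight on $\mathbb R\setminus\{0\}$. The finitely many curves $G_j$ are continuous and injective. So $\pi_{d_j}(\Phi)\le\delta/2$ for small $\tau$, and (9) and (11) conclude.

**Proof of (i) –** Let $F$ be 1-Lipschitz on $[0,1]^{M\times M}$, with $|F|\le1$. Then
$$
\mathbb E\big[\mathbb E[h(z)F(\tilde g)\mid S]^2\big]=\mathbb E\big[h(z)h(z')F(\tilde g)F(\tilde g')\big]\le Ce^{-\kappa n}\|h\|_{L^2}^2 .
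$$
Here we used (11) and Cauchy–Schwarz. The term $\pi_{d_j}(\Phi)$ drops out because $h$ is centered. Combining with (9),
$$
\mathbb E\big|\mathbb E[h(z)F(g)\mid S]\big|\le Ce^{-\kappa n}\|h\|_{L^2}. \tag{12}
$$

Let $X=\mathbb E[h\mid Y,S]$, and let $F_y(g)$ be the density of $\mathcal N(g,\Delta I)$ at $y$. By Bayes' rule,
$$
\mathbb E|X|=\int\mathbb E\big|\mathbb E[hF_y(g)\mid S]\big|\,dy .
$$
On the cube, the supremum and the Lipschitz constant of $F_y$ are at most $C\Delta^{-(M^2+1)/2}e^{-\operatorname{dist}(y,\text{cube})^2/4}$. So (12) gives
$$
\|X\|_{L^1}\le C\Delta^{-(M^2+1)/2}e^{-\kappa n}\|h\|_{L^2}.
$$
We conclude with $\|X\|_{L^2}^2\le\|X\|_{L^1}^{2/3}\|X\|_{L^4}^{4/3}$ and $\|X\|_{L^4}\le\|h\|_{L^4}$. ∎

## Appendix D. Proofs of the main theorems

### D.1 Proof of Theorem 2.1

The softmax is Lipschitz and $\|B_l\|\le C^l$. Induction in (1) gives $\|\nabla g(Z)\|\le e^{CL^2}(1+\|Z\|)^{2L}$. Write $g_{\mathbf W}$ for the network with weights $\mathbf W$. Since $P\le CL$, Gaussian moment bounds give
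$$
\mathbb E\|g_{\mathbf W}-g_{\mathbf W'}\|^2\le e^{CL^2}\|\mathbf W-\mathbf W'\|_F^2/D
$$
on the ball of radius $2\sqrt{PD}$. The class therefore has a net $\mathcal N$ of squared $L^2$ radius $1/\alpha$, with $\log|\mathcal N|\le CPD(L^2+\log\alpha)$.

Let $\hat F$ minimize the empirical square loss over $\mathcal N$. For $F\in\mathcal N$, put $r_F=\mathbb E\|F-g\|^2$, and let $X_F$ be the sum over samples of $\|Y-F\|^2-\|Y-g\|^2$. Integrating out the noise, and using $\Delta\le1$ and $\|F-g\|^2\le2M$,
$$
\mathbb Ee^{-X_F/4}\le\big(\mathbb Ee^{-\|F-g\|^2/8}\big)^N\le e^{-Nr_F/C}.
$$
Summing over the net gives $\mathbb E\exp(Nr_{\hat F}/C-X_{\hat F}/4)\le|\mathcal N|$. Also $\mathbb EX_{\hat F}\le\min_F\mathbb EX_F\le N/\alpha$. By Jensen's inequality, $\mathbb Er_{\hat F}\le C(\log|\mathcal N|/N+1/\alpha)$, as claimed.

A Gaussian teacher lies in the ball with probability tending to one, and the loss is bounded. This gives the statement on the Bayes-optimal error. ∎

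### D.2 Proof of Theorem 2.2

We compare (2) with an oracle that knows all layers outside a block. Oracle comparisons of this type are also used by Defilippis et al. (2026b). For fixed ranks and a set $\mathcal I$ of layers, let $S$ collect the indices outside $\mathcal I$, and put
$$
\Gamma_l(\mathcal I)=\mathbb E\big\|\mathbb E[Z_l\otimes Z_l-I\mid Y,S]\big\|_F^2 .
$$

**Stability –** We claim that if $\alpha\Gamma_l(\mathcal I)<1/2$ for all $l\in\mathcal I$, then for small $\lambda$ we have $q_l^t\le2\lambda$ for all $t$ and all $l\in\mathcal I$.

Let $\omega$ have overlap $q$ with each layer of $\mathcal I$, and put
$$
\mathcal J_l(q)=\mathbb E\|\nabla_{\omega_l}\log p(Y\mid\omega,S)\|^2 .
$$
Suppose that $q^t_k\le q$ for all $k\in\mathcal I$. Then $(\omega,S)$ can be realized as $\omega^t$ plus an independent Gaussian increment. Differentiating $p(Y\mid\omega^t)=\mathbb E[p(Y\mid\omega,S)\mid\omega^t]$ at fixed $Y$ shows that the score in (2) is a conditional expectation of the oracle score. Hence $\hat q_l^t\le\alpha\mathcal J_l(q)$.

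For $q\le1/2$, the ratio of $p(Y\mid\omega,S)$ to the $\mathcal N(0,\Delta I)$ density is a Gaussian smoothing of a function with values between $e^{\pm C'(1+\|Y\|)}$. Here $C'$ may depend on $L$ and $\Delta$. The Hessian of $\log p$ in $\omega$ is therefore bounded by $e^{C'(1+\|Y\|)}$, after enlarging $C'$.

The density is even in each $\omega_l$ separately. At $\omega=0$ the score thus vanishes, and the Hessian is block diagonal. At $q=0$ its blocks are $\mathbb E[Z_l\otimes Z_l-I\mid Y,S]$. Dominated convergence gives $\mathcal J_l(q)/q\to\Gamma_l(\mathcal I)$ as $q\to0$. Taking $q=2\lambda$ small, we get $q_l^{t+1}\le\lambda+\hat q_l^t\le2\lambda$. The claim follows by induction.

**Thresholds –** Let $n_*=\lfloor L/(a+2)\rfloor$, and let $n(l)$ be the largest $n\le n_*$ with $l\in\mathcal I_n$. Then $n(l)\ge\lfloor\min(l,L-l)/(a+2)\rfloor$. By Lemma 3.3(i), the average of $\Gamma_l(\mathcal I_{n(l)})$ over the ranks is at most $C\Delta^{-M^2}e^{-\kappa n(l)}$.

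Since $\sum_le^{-\kappa n(l)/2}\le C$, Markov's inequality and a union bound give, with probability at least $0.997$,
$$
\Gamma_l(\mathcal I_{n(l)})\le C\Delta^{-M^2}e^{-\kappa n(l)/2}\quad\text{for all }l.
$$
In Family I this is deterministic.

If $l\in\mathcal I_n$ with $n\le n_*$, then $n(l)\ge n$ and $\mathcal I_{n(l)}\subset\mathcal I_n$. By Jensen's inequality, $\Gamma_l(\mathcal I_n)\le\Gamma_l(\mathcal I_{n(l)})$. The stability claim therefore applies to $\mathcal I_n$ whenever $\alpha\le C^{-1}\Delta^{M^2}e^{\kappa n/2}$. Taking $n=n(l)$ gives the bound on $\alpha_l$.

**Prediction error –** Take $n=n_*$, and apply Lemma 3.3(ii) with $\delta=10^{-3}$. With probability at least $0.998$ over the ranks, $\|g-g'\|>\tau$ has conditional probability at least $1/2$. For such ranks,
$$
\mathbb E\|g-\mathbb E[g\mid S]\|^2=\tfrac12\mathbb E\|g-g'\|^2\ge\tau^2/4=:e_0. \tag{13}
$$
In the stated range of $\alpha$, the overlaps in $\mathcal I_{n_*}$ are at most $2\lambda$. The error at every iteration is then at least $\mathbb E\|g-\mathbb E[g\mid\omega,S]\|^2$ with $q=2\lambda$. By the Hermite expansion in $z$, this is at least $e_0-2\lambda\,\mathbb E\|g\|^2$. Let $\lambda\to0$. ∎

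### D.3 Proof of Theorem 2.3

Take $\mathcal I=\mathcal I_{n_*}$. The first assertion is (13). Let $m\le CL$ be the padded dimension of $z$. For fixed ranks, put
$$
\Theta_j=\sum_{|\beta|=j}\mathbb E\big[\mathbb E[h_\beta(z)\mid Y,S]^2\big],
$$
where the $h_\beta$ are the orthonormal Hermite polynomials. By evenness, $\Theta_1=0$. The sum has at most $m^j$ terms, and Gaussian hypercontractivity gives $\|h_\beta\|_{L^4}^2\le3^j$. Apply Lemma 3.3(i), then Markov's inequality to $\sum_{j\ge1}\Theta_j/(6m)^j$. With probability at least $0.997$ over the ranks,
$$
\Theta_j\le\epsilon_L(6m)^j\quad\text{for all }j\ge1,\qquad\text{where }\epsilon_L=C\Delta^{-M^2}e^{-\kappa L}.
$$
Hence $\Theta(t)=\sum_{j\ge2}\Theta_jt^j\le72\,\epsilon_Lm^2t^2$ for $0\le t\le1/(12m)$.

Condition on the revealed weights. Let $\mathbf x_\perp$ be the projection of an input on their orthogonal complement, which has dimension at least $D/2$. Under $\mathbb Q$, it is standard Gaussian and independent of $(Y,S)$. If $\mathbf U$ denotes the normalized hidden rows, the likelihood ratio of one sample is $p(Y\mid\mathbf U\mathbf x_\perp,S)/p(Y\mid S)$. It is square integrable because $\Delta>0$.

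For independent copies $\mathbf U,\mathbf U'$, put $\rho=\|\mathbf U\mathbf U'^\top\|_{\rm op}$. The degree-$j$ Hermite components of the two ratios have inner product at most $\rho^j\Theta_j$ in modulus. Let $\mathcal L^{\le k}$ be the projection of $d\mathbb P/d\mathbb Q$ on polynomials of degree at most $k$ in the $\mathbf x_\perp$, with coefficients depending arbitrarily on the other variables. Then
$$
\|\mathcal L^{\le k}\|^2\le1+\sum_{i=2}^k\mathbb E[\rho^i]\;[t^i]\big(1+\Theta(t)\big)^N,
$$
where $[t^i]$ extracts the coefficient of $t^i$.

Each entry of $\mathbf U\mathbf U'^\top$ is distributed as a coordinate of a uniform unit vector. Hence $\mathbb E\rho^i\le(m\sqrt{2i/D})^i$. Put $t_i=4m\sqrt{2i/D}$, which is at most $1/(12m)$ for $i\le D/(CL^4)$. All coefficients are nonnegative, so the $i$-th term is at most
$$
4^{-i}e^{N\Theta(t_i)}\le4^{-i}\exp\big(2304\,\alpha\,\epsilon_Lm^4\,i\big)\le2^{-i},
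$$
provided that $2304\,\alpha\,\epsilon_Lm^4\le\log2$. This holds in the stated range of $N$, after decreasing $\kappa$. Thus $\|\mathcal L^{\le k}-1\|^2\le1/2$. Since
$$
\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T=\big\langle\mathcal L^{\le k}-1,\;T-\mathbb E_{\mathbb Q}T\big\rangle_{\mathbb Q},
$$
Cauchy–Schwarz completes the proof. ∎
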